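# THE COST OF STABILITY IN A THEOREM OF THE ALTERNATIVE: A SHARP ASYMPTOTIC GAP FOR NONZERO UNRESTRICTED VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian's stable theorem of the alternative treats nonzero unrestricted variables by means of a linear system and a separate linear independence condition. We ask how many unknowns are needed to replace that condition, for the rows of a real $m\times n$ matrix with $n\ge m$, by the solvability of one linear system whose coefficients are affine in the matrix. If the system must remain solvable under small perturbations of its right-hand side, the least number lies between $mn-m(m+1)/2+1$ and $mn$. The lower bound also holds for general convex constraints, including semidefinite ones. Without the stability requirement, the least number lies between $n$ and $n+f(m)$, where $f$ is a rapidly growing function of $m$ alone. Thus, for fixed $m$ and $n\to\infty$, stability costs a factor of exactly $m$. Gaps of the same order follow for Mangasarian's full alternative, for boundedness of polyhedra and for uniqueness in linear programming.

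AMS Subject Classification: 90C05, 15A39, 90C31

Key Words: Theorems of the alternative; Linear inequalities; Stability; Lower bounds

## SIGNIFICANCE AND EXPLANATION

A classical theorem of the alternative proves that one linear system has no solution by solving another of the same size. The standard test that a polyhedron is bounded, or that a linear program has only one solution, also requires a rank computation. This computation can be absorbed into the linear system by taking a whole inverse matrix as the unknown. We show that when the matrix is much wider than it is tall, this device is nearly optimal among systems that depend affinely on the data and tolerate small errors. We also show that much shorter systems then exist if errors need not be tolerated.

## 1. Introduction

The Gordan theorem [6] exchanges the unsolvability of $D^Tv=0$, $0\ne v\ge0$, for the solvability of $Dy>0$. The latter is a single linear system with one unknown for each column of $D$, and it stays solvable under small perturbations.

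Mangasarian [10] extended the theorem to variables that must be nonzero but have no sign restriction. Let $A$ and $B$ have $m$ rows, and $n$ columns between them. Theorem 1 of [10] includes the equivalence of the following two statements.

**(1.1)** There is no $(u,v)\neq0$ with
$$A^Tu+C^Tv\le0,\qquad B^Tu+D^Tv=0,\qquad a^Tu+c^Tv\ge0,\qquad v\ge0 .$$

**(1.2)** The matrix $[A\ B]$ has rank $m$, and there is $(x,y)$ with
$$Ax+By=a,\qquad Cx+Dy>c,\qquad x>0 .$$

The extension retains stability, but (1.2) is no longer a single linear system. Full row rank also appears as a hypothesis in Nesterov's recent conic version of the Gordan theorem [11]. The introduction of [10] observes that ordinary theorems of the alternative do not usually accommodate nonzero unrestricted variables. Our purpose is to measure what it takes to accommodate them.

The essential case is the following condition on $X\in R^{m\times n}$.

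**(1.3)** There is no $u\ne0$ with $X^Tu=0$. Equivalently, $\operatorname{rank}X=m$.

We first specify the systems that may replace such a condition.

**Definition 1.** A *formulation* with $q$ *unknowns* of a condition on real data $\omega$ is a system
$$z\in Q,\qquad \Phi(\omega,z)\in K \tag{1.4}$$
that is solvable if and only if $\omega$ satisfies the condition. Here $Q\subset R^q$ and $K\subset R^p$ are fixed convex sets, and $\Phi$ is affine in each of $\omega$ and $z$ when the other is fixed. The formulation is *linear* if $Q$ and $K$ are given by finitely many linear equations and weak or strict linear inequalities. No limit is placed on the number of constraints.

**Definition 2.** A formulation is *stable at* $\omega$ if the system $z\in Q$, $\Phi(\omega,z)-r\in K$ is solvable for all sufficiently small $r\in R^p$. It is *stable* if it is stable at every $\omega$ for which (1.4) is solvable.

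Definition 2 is Robinson's regularity condition [13], applied to the formulation itself. It holds for every finite system of strict linear inequalities. It also holds whenever solvability survives arbitrary small changes in the coefficients of the system, as in [10]. Perturbing only $X$ would impose no requirement, because the matrices satisfying (1.3) form an open set.

For condition (1.3) with $n\ge m$ we obtain the following.

(a) Stable formulations need $mn-O(m^2)$ unknowns, so the system $XY=I$ is asymptotically optimal as $n/m\to\infty$. (Theorem 1(i), (ii).)

(b) For fixed $m$, the shortest linear formulation has only $n+O(1)$ unknowns. To leading order, $m$ unrestricted variables then cost no more than one. (Theorem 1(iii), (iv).)

(c) If a formulation with closed $Q$ and $K$ beats the lower bound in (a), then even its smallest solutions are unbounded as $X$ ranges over the matrices with orthonormal rows. (Theorem 2.)

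Section 3 applies these results to (1.1), to boundedness and to uniqueness.

The uniqueness criteria of [9] and the auxiliary linear program of Appa [1] provide particular tests rather than bounds over all tests. Lower bounds for extended formulations, beginning with Yannakakis [16], concern projections of a fixed polyhedron, whereas here the data multiply the unknowns. Oliveira and Pudlák [12] allow inputs in the constraint matrix, but study monotone Boolean functions. We know of no earlier separation between stable and unstable formulations of (1.3).

The proof of (a) uses the classical principle that convex fibers preserve topology, as in Vietoris-type theorems [15], together with Cellina's approximate selections [3]. That principle has recently been used to obstruct convex reformulations of control problems [17]. The proof of (b) combines a standard dimension count, the random tournaments of Erdős [4], and the familiar fact that Nullstellensatz certificates of bounded degree are the solutions of a linear system [2].

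We use the following notation. For a matrix $U$, $U_{\cdot\alpha}$ is column $\alpha$, and $U_{\Lambda\Pi}$ is the submatrix with rows in $\Lambda$ and columns in $\Pi$. An index $\alpha$ is a *pivot* of $U$ if $U_{\cdot\alpha}$ is not in the span of the preceding columns. A vector of ones is denoted by $e$ and the complex field by $\mathbb C$. Matrices are real unless stated otherwise. Products of normed spaces carry the sum of the norms. Finally,
$$G=\{X\in R^{m\times n}\mid \operatorname{rank}X=m\},\qquad V=\{X\in R^{m\times n}\mid XX^T=I\}.$$
The Stiefel manifold $V$ is compact, has no boundary, and has dimension
$$d=mn-m(m+1)/2 .$$

## 2. The cost of stability

Our main theorem determines the number of unknowns, with and without stability, up to a term independent of $n$.

**Theorem 1 (The cost of stability).** For each $m\ge1$ there is a number $f(m)$ such that, for every $n\ge m$, condition (1.3) has the following properties.

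(i) It has a stable linear formulation with $mn$ unknowns.

(ii) Every stable formulation, linear or not, has at least $mn-m(m+1)/2+1$ unknowns.

(iii) It has a linear formulation with at most $n+f(m)$ unknowns.

(iv) Every linear formulation has at least $n$ unknowns.

In particular, for fixed $m$, the ratio of the least number of unknowns in a stable linear formulation to the least number in any linear formulation tends to $m$ as $n\to\infty$.

### Proof

**(i):** The system $XY=I$, with $Y\in R^{n\times m}$, is solvable exactly when $X\in G$. It is then solvable for every right-hand side.

**(ii):** Let (1.4) be a stable formulation. For fixed $X$ its solutions $z$ form a convex set. For fixed $z$, the matrices $X$ at which $z$ is a solution form a convex subset of $G$.

*Step 1. A continuous solution on $V$.* Fix $X_0\in V$. Choose small, affinely independent vectors $r_0,\dots,r_p\in R^p$ with sum zero. Stability gives $z_l\in Q$ and $k_l\in K$ with $\Phi(X_0,z_l)-k_l=r_l$.

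For $X$ near $X_0$, the points $\Phi(X,z_l)-k_l$ remain affinely independent. The barycentric coordinates $\lambda_l(X)$ of the origin with respect to them are positive and continuous. Hence
$$\sum_l\lambda_l(X)z_l\in Q,\qquad \Phi\Big(X,\sum_l\lambda_l(X)z_l\Big)=\sum_l\lambda_l(X)k_l\in K .$$
A partition of unity combines these local solutions into a continuous solution on $V$. Its graph $\Gamma$ has the following property, which is all that we use from now on.

**(2.1)** The set $\Gamma\subset V\times R^q$ is compact. For each $X\in V$, the set $\Gamma(X)=\{z\mid (X,z)\in\Gamma\}$ is a nonempty convex set of solutions of (1.4) at $X$.

*Step 2. Thickening the fibers.* We claim that for some $\varepsilon>0$ all the sets
$$H(z)=\operatorname{conv}\{X\in V\mid \operatorname{dist}((X,z),\Gamma)\le\varepsilon\},\qquad z\in R^q,$$
lie in $G$.

Suppose not. Along a sequence $\varepsilon\to0$, choose $z$ and a matrix in $H(z)\setminus G$. By Carathéodory's theorem this matrix is a convex combination of $mn+1$ of the matrices that generate $H(z)$. Pass to a subsequence on which $z$, these matrices and their weights converge. In the limit we obtain points $(X_l,z)\in\Gamma$ with a common $z$. A convex combination of the $X_l$ lies outside $G$, since $G$ is open. But $z$ solves (1.4) at that combination, a contradiction.

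*Step 3. An approximate selection.* There is a continuous map $\varphi:V\to R^q$ with
$$\operatorname{dist}((X,\varphi(X)),\Gamma)\le\varepsilon/2\qquad\text{for all }X\in V. \tag{2.2}$$
This is immediate for the graph of Step 1. We derive it from (2.1), following [3], for use in Theorem 2.

Given $\delta>0$, take finitely many $(X_l,z_l)\in\Gamma$ such that the open $\delta$-balls about the $X_l$ cover $V$. Let $\varphi_\delta$ be the combination of the $z_l$ given by a subordinate partition of unity. Each value $\varphi_\delta(X)$ is a convex combination of at most $q+1$ points $z_l$ with $\|X_l-X\|<\delta$. By (2.1), every limit of points $(X_\delta,\varphi_\delta(X_\delta))$ with $\delta\to0$ therefore lies in $\Gamma$. By compactness, (2.2) holds for small $\delta$.

*Step 4. Recovering $V$ from the unknowns.* Let $O\subset R^q$ be the union of the open balls of radius $\varepsilon/2$ about the points $\varphi(X)$, $X\in V$. Take a locally finite partition of unity $\{\mu_l\}$ on $O$, with $\mu_l$ supported in the ball about some $\varphi(X_l)$. Put
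$$\psi(z)=\sum_l\mu_l(z)X_l .$$
By (2.2), $\psi(z)\in H(z)\subset G$. Moreover, both $X$ and $\psi(\varphi(X))$ lie in $H(\varphi(X))$, so the segment joining them lies in $G$.

The map $\rho(X)=(XX^T)^{-1/2}X$ retracts $G$ onto $V$. Thus $\rho\circ\psi\circ\varphi$ is homotopic to the identity of $V$, and
$$\varphi_*:\tilde H_d(V;\mathbb Z_2)\to\tilde H_d(O;\mathbb Z_2)$$
is injective. The first of these reduced homology groups is nonzero, because $V$ is a closed $d$-dimensional manifold (two points if $d=0$). The second is zero if $q\le d$, because $O$ is open in $R^q$. For these facts see [7, Theorem 3.26 and Proposition 3.29]. Hence $q\ge d+1$.

**(iii):** We construct a linear system with $n+f(m)$ *constraints* that is solvable exactly when $X\notin G$. The Farkas theorem will then give the required formulation.

The idea is to offer a null vector of $X^T$ many possible positions among the columns of an unknown matrix $U$, and to compress $X^TU=0$ into about $n$ equations. Compression creates false solutions. Each potential false solution is assigned to one of its nonzero columns, called its guard. A position may be used only if a certificate excludes all the false solutions that it guards. A tournament ensures that a true null vector can always find such a position.

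*Step 1. Positions and a tournament.* For each pair $(i,j)$ with $1\le j\le i\le m$, take $\kappa$ positions, said to be of *class* $(i,j)$. Number all the positions $\alpha=1,\dots,L$, where $L=\kappa m(m+1)/2$. Write $(i(\alpha),j(\alpha))$ for the class of $\alpha$, and choose the numbering so that $i(\alpha)$ is nondecreasing.

A *tournament* specifies, for each pair of distinct positions, which one beats the other. For a suitable $\kappa$ depending only on $m$, there is a tournament with the following property.

**(2.3)** For every class and every set $P$ of at most $4^m$ positions, some position of that class lies outside $P$ and beats every member of $P$.

To see this, put $\pi=4^m$ and decide each pair by an independent fair coin, as in [4]. For a given class and set $P$, there are at least $\kappa-\pi$ candidates outside $P$. They succeed independently, each with probability at least $2^{-\pi}$. So (2.3) fails with probability at most
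$$m^2(L+1)^{\pi}(1-2^{-\pi})^{\kappa-\pi},$$
which tends to zero as $\kappa\to\infty$. Fix $\kappa$ and a tournament satisfying (2.3).

*Step 2. Compression.* Let $\nu=n+mL+1$. There is a linear map $J:R^{n\times L}\to R^\nu$ whose complex linear extension has the following properties.

**(2.4)** No complex matrix of rank one lies in the kernel of $J$.

**(2.5)** For every $X\in R^{m\times n}$, the complex vector space
$$S(X)=\{X^TU\mid U\in\mathbb C^{m\times L},\ J(X^TU)=0\}$$
has dimension less than $m$.

We count dimensions in the space $\mathcal J$ of all complex linear maps $\mathbb C^{n\times L}\to\mathbb C^\nu$. The maps annihilating $k$ given linearly independent matrices form a subspace of codimension $k\nu$.

A failure of (2.4) is witnessed by one nonzero matrix $xy^T$, which depends on $n+L<\nu$ parameters. A failure of (2.5) is witnessed by $m$ independent matrices $X^TU_1,\dots,X^TU_m$. Even with $X$ complex, these depend on only $mn+m^2L<m\nu$ parameters.

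In both cases the variety of pairs (witness, map) has dimension less than $\dim\mathcal J$. The failing maps therefore lie in a proper algebraic subset of $\mathcal J$. Such a subset cannot contain all real maps, so $J$ exists.

*Step 3. Few pivots occur.* Let $P(X)$ be the set of positions that are pivots of some member of $S(X)$. Then
$$|P(X)|\le4^m. \tag{2.6}$$

Indeed, fix $k$. Regard the minors of order $k$ in the first $\alpha$ columns as forms of degree $k$ on $S(X)$, and let $M_\alpha$ be their span. If $\alpha$ is the $k$-th pivot of some $Z\in S(X)$, then all of $M_{\alpha-1}$ vanishes at $Z$, while some member of $M_\alpha$ does not. Thus $\dim M_\alpha>\dim M_{\alpha-1}$.

By (2.5), this can happen for at most $\binom{m+k-1}{k}$ values of $\alpha$. Members of $S(X)$ have rank at most $m$, so we need only sum over $1\le k\le m$. This gives $|P(X)|<\binom{2m}{m}\le4^m$.

*Step 4. Guards.* Let $E_i\subset\mathbb C^m$ be the span of the first $i$ coordinate vectors, and put
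$$\mathcal E=\{U\in\mathbb C^{m\times L}\mid U_{\cdot\alpha}\in E_{i(\alpha)}\text{ for all }\alpha\}.$$
Let $\Pi=\{b_1<\dots<b_r\}$ be a set of positions with $2\le r\le m$. Its *guard* $\gamma(\Pi)$ is the first of $b_3,\dots,b_r$ that is beaten by $b_2$. If there is none, the guard is $b_2$.

For each such $\Pi$ and each set $\Lambda$ of $r$ rows, put
$$F(\Lambda,\Pi)=\{U\in\mathcal E\mid \text{the set of pivots of }U\text{ is }\Pi,\ \det U_{\Lambda\Pi}\ne0\}.$$
These sets cover the matrices of rank at least two in $\mathcal E$.

To describe them by polynomials, let $W$ be an $m\times L$ matrix of indeterminates and $\tau$ one more indeterminate. For a given pair $(\Lambda,\Pi)$, let $g_1,\dots,g_s$ consist of

- the entries of $W$ that vanish on $\mathcal E$, and
- for each $\alpha$, all minors of order $|\Pi\cap\{1,\dots,\alpha\}|+1$ in the first $\alpha$ columns of $W$.

Put $g_0=1-\tau\det W_{\Lambda\Pi}$. A matrix $U$ belongs to $F(\Lambda,\Pi)$ exactly when $g_0,\dots,g_s$ all vanish at $(U,\tau)$ for some complex $\tau$. Indeed, the columns in $\Pi$ are then independent, so the first $\alpha$ columns have rank exactly $|\Pi\cap\{1,\dots,\alpha\}|$ for each $\alpha$. The converse is clear. These polynomials have degree at most $m+1$, and they depend on neither $n$ nor $X$.

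*Step 5. The system.* Let $\ell_1^X,\dots,\ell_\nu^X$ be the components of $J(X^TW)$. They are linear forms in $W$ whose coefficients are linear in $X$.

We use the effective Nullstellensatz [8] in the following form. If polynomials of degree at most $\delta$, where $\delta\ge3$, in $N\ge2$ variables have no common complex zero, then $1$ is a combination of them with polynomial multipliers of degree at most $\delta^N$. This bound does not depend on the number of polynomials. For real polynomials, taking real parts gives real multipliers. Put $\Delta=(m+2)^{mL+1}$.

Our system has unknowns $U\in R^{m\times L}$ and $t\in R^L$, subject to
$$U\in\mathcal E,\qquad e^Tt=1,\qquad U_{j(\alpha)\alpha}=t_\alpha,\qquad -t_\alpha\le U_{l\alpha}\le t_\alpha\quad\text{for all }l,\alpha, \tag{2.7}$$
$$J(X^TU)=0. \tag{2.8}$$
In addition, for each pair $(\Lambda,\Pi)$ we require the following identity of polynomials in $(W,\tau)$:
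$$t_{\gamma(\Pi)}=\sum_{l=0}^{s}h_l\,g_l+\sum_{l=1}^{\nu}k_l\,\ell_l^X . \tag{2.9}$$
Here $h_l$ and $k_l$ are real polynomials of degree at most $\Delta$. Their coefficients are further unknowns, separate for each pair $(\Lambda,\Pi)$.

Comparing coefficients turns (2.9) into linear equations whose coefficients are affine in $X$. There is one equation for each monomial of degree at most $\Delta+m+1$ in $mL+1$ variables. Hence the number of constraints in (2.7) and (2.9) depends only on $m$. Together with the $\nu$ equations (2.8), the total has the form $n+f(m)$.

*Step 6. If $X\in G$, the system is unsolvable.* Suppose there is a solution. By (2.7), $U\ne0$. Since $X^T$ is injective, $X^TU$ has the same rank as $U$. By (2.8) and (2.4), this rank is at least two. So $U$ lies in some $F(\Lambda,\Pi)$.

The guard $\gamma(\Pi)$ is a pivot of $U$. Its column is therefore nonzero, and (2.7) gives $t_{\gamma(\Pi)}>0$. But evaluating (2.9) at $W=U$ and $\tau=1/\det U_{\Lambda\Pi}$ gives $t_{\gamma(\Pi)}=0$.

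*Step 7. If $X\notin G$, the system is solvable.* Let $\mathcal N\subset\mathbb C^m$ be the null space of $X^T$, and let $i$ be least with $\mathcal N\cap E_i\ne\{0\}$. By minimality,
$$\dim(\mathcal N\cap E_i)=1. \tag{2.10}$$
This line is spanned by a real vector $u$. Scale it so that $u_j=\|u\|_\infty=1$ for some $j\le i$.

By (2.3) and (2.6), there is a position $\alpha\notin P(X)$ of class $(i,j)$ that beats every member of $P(X)$. Set $U_{\cdot\alpha}=u$ and $t_\alpha=1$, and let all other columns of $U$ and entries of $t$ be zero. Then (2.7) and (2.8) hold. If $\gamma(\Pi)\ne\alpha$, then (2.9) holds with zero multipliers.

Now let $\gamma(\Pi)=\alpha$. By the effective Nullstellensatz, (2.9) can be satisfied provided that no $U'\in F(\Lambda,\Pi)$ has $J(X^TU')=0$. Suppose that such a $U'$ exists, and put $Z=X^TU'\in S(X)$. Every pivot of $Z$ belongs to $P(X)$. It also belongs to $\Pi$, because linear relations among the columns of $U'$ pass to $Z$. Write $\Pi=\{b_1<\dots<b_r\}$ and $\alpha=b_k$, where $k\ge2$.

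We first show that
$$b_1,\dots,b_{k-1}\text{ are pivots of }Z. \tag{2.11}$$
Let $T$ be the span of the columns of $U'$ preceding column $\alpha$. Since $\alpha\notin P(X)$, the column $Z_{\cdot\alpha}$ lies in $X^T(T)$. So there is a vector $w\in\mathcal N\cap(U'_{\cdot\alpha}+T)$. Since $\alpha$ is a pivot of $U'$, we have $w\notin T$.

By the numbering of the positions, both $w$ and $T$ lie in $E_i$. By (2.10), $w$ spans $\mathcal N\cap E_i$, and therefore $\mathcal N\cap T=\{0\}$. Thus $X^T$ is injective on $T$, which proves (2.11).

There are now two cases.

- Suppose $k\ge3$. By (2.11), $b_2\in P(X)$, so $\alpha$ beats $b_2$. But $\alpha=b_k$ is the guard, so $b_2$ beats $\alpha$. This is a contradiction.
- Suppose $k=2$. By (2.11), $Z\ne0$. By (2.4), $Z$ has a pivot other than $b_1$. This pivot is not $b_2=\alpha$, so it is some $b_l$ with $l\ge3$. It lies in $P(X)$ and is therefore beaten by $b_2$. Then $b_2$ is not the guard, again a contradiction.

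So no such $U'$ exists, and the system is solvable.

*Step 8. The alternative system.* Write (2.7)–(2.9) as $M(X)\xi=\beta$, $M'\xi\ge0$, where $\xi$ collects all the unknowns and $M(X)$ is affine in $X$. By the Farkas theorem, this system is unsolvable exactly when
$$M(X)^Tz+M'^Tz'=0,\qquad \beta^Tz=1,\qquad z'\ge0$$
is solvable. By Steps 6 and 7, the last system is a linear formulation of (1.3). It has $n+f(m)$ unknowns.

**(iv):** Write a linear formulation as
$$M_1(X)z\ge\beta_1(X),\qquad M_2(X)z>\beta_2(X),$$
with coefficients affine in $X$. By Motzkin's theorem [14, Section 7.8], it is unsolvable at $X$ exactly when there are $\lambda_1,\lambda_2\ge0$ with
$$\lambda_1^TM_1(X)+\lambda_2^TM_2(X)=0,\qquad \sigma(X):=\lambda_1^T\beta_1(X)+\lambda_2^T\beta_2(X)\ge0,$$
and either $\sigma(X)>0$ or $\lambda_2\neq0$.

Fix such multipliers for $X=0$. The first equation then defines a linear subspace $\mathcal L\subset R^{m\times n}$ of codimension at most $q$. For $X\in\mathcal L$, one of $\sigma(X)$ and $\sigma(-X)$ is at least $\sigma(0)$. The same multipliers therefore prove unsolvability at $X$ or at $-X$. In either case $\operatorname{rank}X\le m-1$.

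Flanders' theorem [5] states that, for $m\le n$, a linear space of real $m\times n$ matrices of rank at most $r$ has dimension at most $rn$. Hence $mn-q\le(m-1)n$, that is, $q\ge n$. □

The proof of (ii) uses only perfectly conditioned matrices, and after Step 1 it uses only property (2.1). This gives more precise information about short formulations.

**Theorem 2 (Behavior of short formulations).** Let $n\ge m\ge1$, and consider a formulation of (1.3) with at most $mn-m(m+1)/2$ unknowns. Then:

(i) It is unstable at some $X\in V$.

(ii) It has no solution depending continuously on $X\in V$.

(iii) If $Q$ and $K$ are closed, the least norm of a solution is an unbounded function of $X\in V$.

### Proof

If (i) or (ii) fails, the graph of a continuous solution satisfies (2.1). If (iii) fails, let $\eta$ bound the least norm of a solution on $V$. The pairs $(X,z)$ that satisfy (1.4), with $X\in V$ and $\|z\|\le\eta$, then form a set satisfying (2.1). In each case Steps 2–4 of the proof of Theorem 1(ii) give $q\ge d+1$, a contradiction. □

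**Remark 1.** For $m=2$ the gap can be seen in a small explicit system. Let $x_1,x_2\in R^n$ be the rows of $X$. For $x\in R^n$, write $\bar x=(x,0)$ and $\tilde x=(0,x)$. Consider the following equations in $y\in R^{n+1}$ and $\lambda\in R^3$:
$$\lambda_1\bar x_1+\lambda_2\tilde x_1+\lambda_3\tilde x_2=0,\qquad y^T\bar x_1=1,\qquad y^T\tilde x_1=0,\qquad y^T\tilde x_2=1+\lambda_1 .$$

A solution forces $x_1\ne0$. If $x_2$ were a multiple of $x_1$, the last equation would give $\lambda_1=-1$, while multiplying the first by $y^T$ would give $\lambda_1=0$.

Conversely, let $x_1,x_2$ be independent. Then $\bar x_1,\tilde x_1$ are independent. If $\tilde x_2$ is outside their span, take $\lambda=0$ and solve for $y$. Otherwise $\tilde x_2=\sigma\bar x_1+\theta\tilde x_1$ with $\sigma\ne0$. Take $\lambda=(1-1/\sigma)(\sigma,\theta,-1)$ and any $y$ satisfying the two middle equations.

This formulation has $n+4$ unknowns, whereas a stable one needs at least $2n-2$. The gap thus appears by $n=7$.

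**Remark 2.** The general construction is an existence result and is not proposed as a numerical method. One may take $\kappa=2^{O(4^m)}$, which gives a bound on $f(m)$ that is triply exponential in $m$. We do not know whether $f$ can be taken to be a polynomial.

**Remark 3.** The lower bounds need a restriction on how the data enter, since $\det(XX^T)\,z=1$ is stable and has one unknown. Also, linearity cannot be dropped from Theorem 1(iv). Let $K$ be the set of $m\times n$ matrices in row echelon form with no zero row and with positive leading entries. This set is convex, and $ZX\in K$, with $Z\in R^{m\times m}$, is a formulation of (1.3) with $m^2$ unknowns.

## 3. Some applications of the bounds

We first return to the full alternative. The bounds below depend on the number $m$ of unrestricted variables $u$, and not on the number of nonnegative variables $v$. When $m=0$, the system in (1.2) is already a stable linear formulation with $n$ unknowns.

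**Theorem 3 (Formulations of the stable alternative).** Fix the dimensions of the data $\omega=(A,B,C,D,a,c)$, with $[A\ B]\in R^{m\times n}$ and $n\ge m\ge1$. Let $q_{\rm st}$ be the least number of unknowns in a stable linear formulation of (1.1), and $q_{\rm lin}$ the least number in any linear formulation. Then
$$mn-\frac{m(m+1)}2+1\le q_{\rm st}\le(m+1)n,\qquad n\le q_{\rm lin}\le 2n+f(m). \tag{3.1}$$
The first lower bound holds for all stable formulations, linear or not.

### Proof

Substituting an affine function of $X$ for $\omega$ preserves the number of unknowns, linearity and stability. Take
$$[A\ B]=X,\qquad C=0,\qquad D=0,\qquad a=Ae,\qquad c=-e .$$
The system in (1.2) then has the solution $x=e$, $y=0$. So (1.1) reduces to (1.3), and the lower bounds follow from Theorem 1(ii) and (iv).

For the upper bounds, adjoin a formulation of $\operatorname{rank}[A\ B]=m$ to the system in (1.2), which has $n$ unknowns. Theorem 1(iii) gives a total of at most $2n+f(m)$ unknowns. Adjoining $[A\ B]Y=I$ instead gives $(m+1)n$ unknowns. Whenever this last system is solvable, its equations are linearly independent. Its inequalities are strict, so it is stable. □

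The same gap occurs for boundedness and uniqueness, the two questions to which the alternative was applied in [10].

**Theorem 4 (Boundedness and uniqueness).** Let $A\in R^{m\times n}$ and $a\in R^m$, with $m\ge1$.

(i) For $n\ge m$, the bounds (3.1) hold for formulations of the following condition on $(A,a)$: the origin is the unique solution of $\max\{a^Tu\mid A^Tu\le0\}$.

(ii) For $n\ge m+1$, the bounds (3.1), with $n-1$ in place of $n$ in the two lower bounds, hold for formulations of the following condition on $A$: the polyhedron $\{u\mid A^Tu\le e\}$ is bounded.

### Proof

**(i):** The condition says that no $u\ne0$ satisfies $A^Tu\le0$ and $a^Tu\ge0$. This is (1.1) with only $A$ and $a$ present, so Theorem 3 applies.

**(ii):** The polyhedron contains the origin. It is therefore bounded exactly when no $u\ne0$ satisfies $A^Tu\le0$. The upper bounds follow from (i) by setting $a=0$.

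For the lower bounds, substitute $A=[X\ \ {-Xe}]$ with $X\in R^{m\times(n-1)}$. Then $A^Tu\le0$ is equivalent to $X^Tu=0$, and Theorem 1 applies. □

Part (i) is the question whether a given feasible point of an inequality-constrained linear program, with $n$ active constraints, is its unique solution. In Theorems 3 and 4, for fixed $m$ and $n\to\infty$, the ratio $q_{\rm st}/q_{\rm lin}$ lies between $m/2-o(1)$ and $m+1+o(1)$. For the linear independence condition itself, Theorem 1 gives the exact limit $m$.

## REFERENCES

1. G. Appa: "On the uniqueness of solutions to linear programs", Journal of the Operational Research Society 53, 2002, 1127–1132.
2. P. Beame, R. Impagliazzo, J. Krajíček, T. Pitassi and P. Pudlák: "Lower bounds on Hilbert's Nullstellensatz and propositional proofs", Proceedings of the London Mathematical Society 73, 1996, 1–26.
3. A. Cellina: "Approximation of set valued functions and fixed point theorems", Annali di Matematica Pura ed Applicata 82, 1969, 17–24.
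4. P. Erdős: "On a problem in graph theory", Mathematical Gazette 47, 1963, 220–223.
5. H. Flanders: "On spaces of linear transformations with bounded rank", Journal of the London Mathematical Society 37, 1962, 10–16.
6. P. Gordan: "Über die Auflösung linearer Gleichungen mit reellen Coefficienten", Mathematische Annalen 6, 1873, 23–28.
7. A. Hatcher: "Algebraic topology", Cambridge University Press, Cambridge, 2002.
8. J. Kollár: "Sharp effective Nullstellensatz", Journal of the American Mathematical Society 1, 1988, 963–975.
9. O. L. Mangasarian: "Uniqueness of solution in linear programming", Linear Algebra and Its Applications 25, 1979, 151–162.
10. O. L. Mangasarian: "A stable theorem of the alternative: an extension of the Gordan theorem", MRC Technical Summary Report 2185, 1981; Linear Algebra and Its Applications 41, 1981, 209–223.
11. Yu. Nesterov: "Theorem of alternative for extended homogeneous linear system and its application in conic optimization", arXiv:2603.21500, 2026.
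12. M. de Oliveira Oliveira and P. Pudlák: "Representations of monotone Boolean functions by linear programs", ACM Transactions on Computation Theory 11, 2019.
13. S. M. Robinson: "Stability theory for systems of inequalities. Part I: Linear systems", SIAM Journal on Numerical Analysis 12, 1975, 754–769.
14. A. Schrijver: "Theory of linear and integer programming", Wiley, Chichester, 1986.
15. S. Smale: "A Vietoris mapping theorem for homotopy", Proceedings of the American Mathematical Society 8, 1957, 604–610.
16. M. Yannakakis: "Expressing combinatorial optimization problems by linear programs", Journal of Computer and System Sciences 43, 1991, 441–466.
17. "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification", preprint, arXiv:2612.42821.
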